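\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\CN}{\mathcal{CN}}

\begin{document}

\title{Rateless Writing on Dirty Paper with Resizing and its Worst-Case Cost of 1.89 dB}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study rateless codes for writing on dirty paper with quasi-static resizing. A gain known only to the decoder multiplies the sum of the input and Gaussian interference known only to the encoder, and the decoder listens for as long as its gain requires. Allowing common randomness and limiting the average power of every prefix, we determine the achievable rates exactly for every finite set of gains. For every positive interference power, no code reaches capacity at two different gains, in contrast to the interference-free channel. Nevertheless, Costa's scheme with an inflation factor that decreases over time achieves $\log(1+c^\ast\,\mathrm{SNR})$ at all signal-to-noise ratios (SNR) simultaneously, where $c^\ast=\max_{x>0}x^2/(e^x-1)=0.6476\ldots$ This is a gap of $1.89$ dB, and no larger constant is achievable for all interference powers. As an application, we obtain an outage-free rateless scheme for quasi-static fading broadcast channels (BC) without transmit channel state information (CSI).
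\end{abstract}

\section{Introduction}

Consider the resized version of Costa's channel \cite{costa83} studied by Zhang, Kotagiri, and Laneman \cite{zkl},
\begin{equation}\label{eq:channel}
Y_i=\sqrt{A}\,(X_i+S_i)+Z_i,\qquad i=1,2,\ldots
\end{equation}
The noise is i.i.d.\ $\CN(0,N)$. The interference, or dirt, is i.i.d.\ $\CN(0,Q)$ with $Q>0$, and only the encoder knows it, non-causally. The gain $A>0$ is constant in time, and only the decoder knows it. With input power $P$, the realized SNR is $\gamma:=AP/N$ and the interference-to-power ratio is $\beta:=Q/P$. Logarithms are natural, $C(\gamma):=\log(1+\gamma)$, and $x^+:=\max\{x,0\}$.

Dirty paper coding (DPC) with the auxiliary variable $X+\alpha S$ supports the rate
\begin{equation}\label{eq:J}
J(\alpha,\gamma):=\log\frac{1+(1+\beta)\gamma}{1+\alpha^2\beta+(1-\alpha)^2\beta\gamma}.
\end{equation}
The unique maximizing inflation factor is $\alpha=\gamma/(1+\gamma)$, and the maximum is $C(\gamma)$. There are two known situations in which the encoder's ignorance of $\gamma$ does no harm.
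\begin{itemize}
\item {\it Fixed rate:} For a target rate $R$, the choice $\alpha=1-e^{-R}$ succeeds whenever $C(\gamma)>R$. The outage probability is thus that of the interference-free channel \cite{zkl}.
\item {\it No dirt:} A single rateless code achieves $C(\gamma)$ for every $\gamma$, each decoder stopping when it has heard enough \cite{shulman,etw}.
\end{itemize}
We ask whether these two properties can be had together, and if not, how much must be lost.

A {\it rateless code} carries a message $M$, uniform over $\lceil e^m\rceil$ values. Its inputs $X_1,X_2,\ldots$ are functions of $M$, of the whole dirt sequence, and of independent randomness $\Omega$ shared with the decoder. They do not depend on past outputs, and they satisfy
\begin{equation}\label{eq:power}
\sum_{i=1}^n\E|X_i|^2\le nP\qquad\text{for every }n.
\end{equation}
A positive function $R(\cdot)$ on a set $\mathcal G\subset(0,\infty)$ is {\it achievable} if one sequence of codes, with $m\to\infty$, has the following property. For every $\gamma\in\mathcal G$ and $\epsilon>0$, the first $\lceil(1+\epsilon)m/R(\gamma)\rceil$ outputs at SNR $\gamma$ allow decoding with vanishing error probability. A decoder can always add noise, so it suffices to consider nondecreasing $R(\cdot)$.

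We first find all achievable rates when $\mathcal G$ is finite (Section \ref{sec:finite}). For two gains this gives a closed form for the best rate at one gain when capacity is required at the other, and that rate is always below capacity (Section \ref{sec:two}). For $\mathcal G=(0,\infty)$ we show that $\log(1+c^\ast\gamma)$ is achievable for every $\beta$, and that $c^\ast=0.6476\ldots$ is the best constant in the limit $\beta\to\infty$ (Section \ref{sec:all}). We then apply the scheme to the quasi-static fading BC (Section \ref{sec:bc}).

In Sections \ref{sec:finite}--\ref{sec:all} we divide (\ref{eq:channel}) by $\sqrt{AP}$. The input power is then $1$, the dirt has variance $\beta$, and the noise has variance $t:=1/\gamma$.

\section{Finite Case}\label{sec:finite}

\subsection{Background and Preliminaries}

Our problem is a compound Gel'fand--Pinsker problem \cite{gp} in which no decoder dominates, since the noisier ones listen longer. Bounds for compound channels with a known state appear in \cite{mitran,khisti,nair}. For Gaussian channels, earlier work treats an uncertain interference gain \cite{khina} and ergodic fading \cite{vaze,hindy}. For arbitrarily strong dirt, $\alpha=1$ gives the rate $(\log\gamma)^+$ without knowledge of $\gamma$ (cf.\ \cite{esz}). This is within one bit of capacity, but it is zero below $0$ dB. We know of no earlier upper bound for the rateless problem other than $C(\gamma)$.

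We use four published results. In the first three, $T\in\mathbb C^\ell$ has a finite second moment, and $Y_t=T+\sqrt t\,Z$ with $Z\sim\CN(0,I_\ell)$ independent of everything else.

{\it (F1) Concavity of entropy power \cite{costa85}.} The function $\exp(h(Y_t)/\ell)$ is concave in $t>0$. So is $\exp(h(Y_t|U)/\ell)$, which is a geometric mean of such functions.

{\it (F2) The I-MMSE relation \cite{gsv}.}
\[
\frac{d}{dt}h(Y_t|U)=\frac{\ell}{t}-\frac1{t^2}\,\E\big\|T-\E[T|Y_t,U]\big\|^2 .
\]

{\it (F3) The evolution variational inequality \cite[Theorem 3.17]{eks}.} Let $\nu_t$ be the law of $Y_t$, and let $\mu$ be a law on $\mathbb C^\ell$ with finite second moment and finite entropy. For $0\le t\le t'$, the quadratic Wasserstein distance satisfies
\[
W_2^2(\mu,\nu_{t'})-W_2^2(\mu,\nu_t)\le\ell\int_t^{t'}\Big(1-e^{[h(\mu)-h(\nu_r)]/(2\ell)}\Big)dr .
\]
This is the case of curvature $0$ and dimension $2\ell$, with the heat-flow time of \cite{eks} equal to $t/4$.

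{\it (F4) Poisson selection \cite{lieg,lia}.} Let $\mu$ have density $g$ with respect to $\nu$. Let $\xi_1,\xi_2,\ldots$ be i.i.d.\ with law $\nu$, and let $\Theta_1<\Theta_2<\cdots$ be an independent unit-rate Poisson process. The index $n^\ast$ minimizing $\Theta_n/g(\xi_n)$ satisfies $\xi_{n^\ast}\sim\mu$ and $\E[n^\ast|\xi_{n^\ast}]\le1+g(\xi_{n^\ast})$.

\subsection{The Achievable Rates}

A {\it layering} $\lambda$ is a list of nonnegative pairs $(q_l,v_l)$, $l=0,\ldots,L$, with $\sum_lq_l=\beta$. Put $D_l:=q_0+\cdots+q_l$, $u_l:=v_0+\cdots+v_l$, and $V:=u_L$. The {\it power} and the {\it profile} of $\lambda$ are
\begin{equation}\label{eq:profile}
p(\lambda):=\sum_{l=0}^L(\sqrt{v_l}-\sqrt{q_l})^2,\qquad
j_\lambda(t):=\max_{0\le l\le L}\ \log\frac{D_l\,(V+t)}{\beta\,(u_l+t)} .
\end{equation}
The term $l=L$ is zero, so $j_\lambda\ge0$. Merging consecutive layers by adding their pairs does not increase the power, by the Cauchy--Schwarz inequality.

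To interpret (\ref{eq:profile}), take independent $G_l\sim\CN(0,1)$ and set
\begin{equation}\label{eq:gauss}
S=\sum_l\sqrt{q_l}\,G_l,\qquad X+S=\sum_l\sqrt{v_l}\,G_l .
\end{equation}
Then $\E|X|^2=p(\lambda)$, and the $l$-th term of the profile is $I(U;Y)-I(U;S)$ for $U=(G_{l+1},\ldots,G_L)$. Costa's scheme with $\alpha\in(0,1]$ is the case $L=1$ in which $X\sim\CN(0,1)$ is independent of $S$ and $G_1$ is proportional to $X+\alpha S$. It has power $1$ and profile $J^+(\alpha,1/t)$.

\begin{prop}\label{prop:region}
Let $\gamma_1>\cdots>\gamma_K>0$ and $R_1\ge\cdots\ge R_K>0$. Put $t_k:=1/\gamma_k$ and $\tau_k:=1/R_k-1/R_{k-1}$, with $1/R_0:=0$. The rates $R(\gamma_k)=R_k$ are achievable if and only if there are layerings $\lambda_1,\ldots,\lambda_K$ such that
\begin{equation}\label{eq:region}
\sum_{i\le k}\tau_i\,p(\lambda_i)\le\frac1{R_k}
\quad\text{and}\quad
\sum_{i\le k}\tau_i\,j_{\lambda_i}(t_k)\ge1,\qquad k=1,\ldots,K.
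\end{equation}
Layerings with $L\le K$ suffice.
\end{prop}

Thus it is optimal to precode each interval between decoding times separately, using only the dirt in that interval. The code is a successive-refinement quantizer \cite{equitz} for the dirt, with one tree for each message. The converse uses nested auxiliary variables, as in \cite{steinberg}. Its main step replaces a whole chain of such variables by one layering. Optimal transport has been used for other Gaussian converses, for example in \cite{pw}.

\subsection{Proof of Achievability}

The direct part follows from the next lemma by multiplying all $\tau_i$ by $1+\epsilon$ and letting $\epsilon\to0$ slowly with $m$.

\begin{lem}\label{lem:code}
Let $\tau_1,\ldots,\tau_B\ge0$ and $\lambda_1,\ldots,\lambda_B$ satisfy $\sum_{i\le k}\tau_ip(\lambda_i)\le\sum_{i\le k}\tau_i$ for all $k$. Fix finitely many pairs $(k,t)$ with $\sum_{i\le k}\tau_ij_{\lambda_i}(t)>1$. Then one sequence of codes has, for each pair, vanishing error probability at noise variance $t$ after at most $B+m\sum_{i\le k}\tau_i$ symbols.
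\end{lem}

{\it Proof:} We may assume $q_0>0$ in every layering. Otherwise, scale all pairs by $1-\eta$ and insert $(\eta\beta,\eta\beta)$ as the first layer. This does not increase the power, and it preserves the strict inequalities for small $\eta$.

Send $B$ zeros, then blocks of lengths $\ell_i=\lfloor m\tau_i\rfloor$, then zeros. For each message and each nonempty block, draw an independent tree of depth $L$ with countably infinite branching. Each node other than the root carries an independent $\CN(0,I_{\ell_i})$ vector.

In each block the encoder descends the tree of its message. For $l=L,\ldots,1$ it uses (F4) to select $G_l$ among the children of the current node. The target is the conditional law of $G_l$ given $(S,G_{l+1},\ldots,G_L)$ under $\ell_i$ independent copies of (\ref{eq:gauss}). It then solves (\ref{eq:gauss}) for $G_0$ and $X$. The resulting vectors have exactly the i.i.d.\ law (\ref{eq:gauss}). Hence (\ref{eq:power}) holds at the ends of the blocks, and by linearity inside them.

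Fix $\delta>0$. The log-density ratio at step $l$ is a sum of $\ell_i$ i.i.d.\ terms of mean $\log(D_l/D_{l-1})$. By (F4) and Markov's inequality, the selected index is at most $\exp\{\ell_i[\log(D_l/D_{l-1})+\delta]\}$ with probability tending to one. The decoder prunes all trees to these branching numbers. A pruned tree has at most $\exp\{\ell_i[\log(\beta/D_l)+L\delta]\}$ paths $(G_L,\ldots,G_{l+1})$.

For each block $i\le k$, the decoder takes the level $l$ attaining $j_{\lambda_i}(t)$. A message passes this block if some path in its pruned tree satisfies
\[
\frac1{\ell_i}\log\frac{f_{Y|G}(Y|G_L,\ldots,G_{l+1})}{f_Y(Y)}\ \ge\ \log\frac{V+t}{u_l+t}-\delta ,
\]
where the densities are those induced by (\ref{eq:gauss}). The transmitted message passes all $k$ blocks with probability tending to one.

For any other message, the trees are independent of each other and of the output, and along each path the density ratio has conditional mean one. By Markov's inequality and the union bound, that message passes all $k$ blocks with probability at most
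\[
\exp\Big\{-\sum_{i\le k}\ell_i\big[j_{\lambda_i}(t)-(L+1)\delta\big]\Big\},
\]
with $L$ the largest depth used. For small $\delta$ this is $o(e^{-m})$. \hfill$\square$

\subsection{Proof of the Converse}

\begin{lem}\label{lem:envelope}
Take finitely many pairs $(D,u)\in(0,\beta]\times[0,V]$, including $(\beta,V)$, and let $f(t):=\max D/(u+t)$. List, in order of increasing $t$, the distinct pairs that attain the maximum on a nondegenerate subinterval of $(0,\infty)$. Both coordinates increase strictly along this list. After $(\beta,V)$ is appended if absent, the list gives the partial sums of a layering, whose profile is $\log[f(t)(V+t)/\beta]$. This layering satisfies
\begin{equation}\label{eq:area}
\sum_l\sqrt{q_lv_l}=\lim_{\theta\to\infty}\Big[\sqrt{\beta(V+\theta)}-\frac12\int_0^\theta\sqrt{f(t)}\,dt\Big].
\end{equation}
\end{lem}

{\it Proof:} The function $1/f$ is the lower envelope of the lines $(u+t)/D$. So $D$ increases strictly along the list and ends at $\beta$. At a breakpoint $s$ from $(D,u)$ to $(D',u')$, put $w:=(u+s)/D=(u'+s)/D'$. Then $u'-u=w(D'-D)>0$.

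On each interval, $\sqrt{D(u+t)}$ is an antiderivative of $\frac12\sqrt f$. It starts at $\sqrt{q_0v_0}$, and at a breakpoint it jumps by $\sqrt w\,(D'-D)=\sqrt{(D'-D)(u'-u)}$. On the last interval its difference from $\sqrt{\beta(V+t)}$ tends to zero. An appended layer has $q_l=0$ and contributes nothing to the sum. \hfill$\square$

\begin{lem}\label{lem:extremal}
Let $S\sim\CN(0,\beta I_\ell)$ and $\E\|T\|^2<\infty$. Let $(S,T)-U_1-\cdots-U_K$ be a Markov chain with $I(U_1;S)<\infty$, and let $0<t_1<\cdots<t_K$. There is a layering $\lambda$ with $L\le K$ such that $\ell\,p(\lambda)\le\E\|T-S\|^2$ and
\[
I(U_k;Y_{t_k})-I(U_k;S)\le\ell\,j_\lambda(t_k),\qquad k=1,\ldots,K.
\]
\end{lem}

{\it Proof:} Let $V:=\E\|T\|^2/\ell$, let $U_{K+1}$ be constant, and define
\[
\Lambda_k(t):=\frac{e^{h(Y_t|U_k)/\ell}}{\pi e},\qquad
\sigma_k:=\frac{e^{h(S|U_k)/\ell}}{\pi e}\in(0,\beta].
\]

{\it (1) Tangent lines.} By (F1), $\Lambda_k$ is concave. Since $\Lambda_k(t)\ge t$ for all $t$, its slope is at least $1$. Put $w_k(t):=\Lambda_k(t)/\Lambda_k'(t)-t$. Concavity makes $w_k$ nondecreasing in $t$.

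The mean-square error in (F2) is nondecreasing in $k$, by the Markov property, and it lies in $[0,\ell Vt/(V+t)]$. Hence $w_k(t)$ is also nondecreasing in $k$ and lies in $[0,V]$.

Set $\bar u_k:=w_k(t_k)$ and $\bar D_k:=\sigma_k/\Lambda_k'(t_k)\le\beta$ for $k\le K$, and $(\bar D_{K+1},\bar u_{K+1}):=(\beta,V)$. Then $\bar u_1\le\cdots\le\bar u_{K+1}$, and
\begin{equation}\label{eq:tangent}
\frac{\sigma_k}{\Lambda_k(t)}\ge\frac{\bar D_k}{\bar u_k+t}\qquad\text{for all }t>0.
\end{equation}
For $k\le K$ this is the tangent bound, with equality at $t_k$. For $k=K+1$ it is the maximum-entropy bound $\Lambda_{K+1}(t)\le V+t$.

Let $f$ and $\lambda$ be given by Lemma \ref{lem:envelope} for these $K+1$ pairs. Then
\[
\frac{I(U_k;Y_{t_k})-I(U_k;S)}{\ell}
\le\log\frac{(V+t_k)\,\sigma_k}{\beta\,\Lambda_k(t_k)}
=\log\frac{\bar D_k(V+t_k)}{\beta(\bar u_k+t_k)}\le j_\lambda(t_k).
\]

{\it (2) Power.} Given $U_k$, maximize $\ell^{-1}\E\,\mathrm{Re}\langle S',Y'\rangle$ over all couplings $(S',Y')$ of the conditional laws of $S$ and $Y_t$. Let $F_k(t)$ be the average of this maximum over $U_k$. Equivalently,
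\[
2F_k(t)=\beta+V+t-\ell^{-1}\,\E\,W_2^2\big(P_{S|U_k},P_{Y_t|U_k}\big).
\]
Put $\chi:=\ell^{-1}\E\,\mathrm{Re}\langle S,T\rangle$. Then
\begin{equation}\label{eq:Fmono}
F_k(0)\ge\chi,\qquad F_k(t)\le F_{k+1}(t)\le\sqrt{\beta(V+t)} .
\end{equation}
The first inequality uses the true joint law as a coupling. The second holds because, by the Markov property, a mixture of couplings given $U_k$ is a coupling given $U_{k+1}$. The third is the Cauchy--Schwarz inequality.

Apply (F3) conditionally on $U_k$, and then use Jensen's inequality and (\ref{eq:tangent}):
\begin{equation}\label{eq:Fgrow}
F_k(t')-F_k(t)\ge\frac12\int_t^{t'}\sqrt{\frac{\sigma_k}{\Lambda_k(r)}}\,dr
\ge\frac12\int_t^{t'}\sqrt{\frac{\bar D_k}{\bar u_k+r}}\,dr .
\end{equation}
Along the envelope $f$, the second coordinate increases strictly. Since $\bar u_k$ is nondecreasing in $k$, the active index $k$ increases too. We can therefore apply (\ref{eq:Fgrow}) on each interval and (\ref{eq:Fmono}) at each breakpoint, which gives
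\[
\chi+\frac12\int_0^\theta\sqrt{f(t)}\,dt\le\sqrt{\beta(V+\theta)}\qquad\text{for all }\theta>0.
\]
By (\ref{eq:area}), $\chi\le\sum_l\sqrt{q_lv_l}$. Hence $p(\lambda)\le\beta+V-2\chi=\E\|T-S\|^2/\ell$. \hfill$\square$

{\it Proof of the converse in Proposition \ref{prop:region}:} Fix $\epsilon>0$, and put $n_k:=\lceil(1+\epsilon)m/R_k\rceil$ and $n_0:=0$. Block $i$ consists of the symbols $n_{i-1}+1,\ldots,n_i$ and has length $\ell_i$. Blocks with $\tau_i=0$ are empty and are ignored. Bracketed subscripts refer to blocks $1,\ldots,K$. Couple the channels so that the output at $t_{k+1}$ is the output at $t_k$ plus independent noise.

Fix $k$, and write $Y$ for the output at $t_k$. For $i\le k$ define
\[
U_{i,k}:=(M,\Omega,S_{[>i]},Y_{[<i]}),\qquad
\Phi_i:=I(M,\Omega,S_{[>i]};Y_{[\le i]}),\qquad\Phi_0:=0.
\]
Each $\Phi_i$ is finite because $X+S$ has finite power. The chain rule and the independence of $S_{[i]}$ from $(M,\Omega,S_{[>i]})$ give
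\begin{align*}
\Phi_i-\Phi_{i-1}
&=I(M,\Omega,S_{[>i]};Y_{[i]}|Y_{[<i]})-I(S_{[i]};Y_{[<i]}|M,\Omega,S_{[>i]})\\
&\le I(U_{i,k};Y_{[i]})-I(U_{i,k};S_{[i]}).
\end{align*}

For fixed $i$, the variables $(S_{[i]},X_{[i]})-U_{i,i}-\cdots-U_{i,K}$ form a Markov chain that is independent of the noise in block $i$. Lemma \ref{lem:extremal}, with $T=X_{[i]}+S_{[i]}$, gives a single layering $\lambda_i$ that serves all $k\ge i$. Fano's inequality and (\ref{eq:power}) now yield
\[
(1-o(1))\,m\le\Phi_k\le\sum_{i\le k}\ell_i\,j_{\lambda_i}(t_k),\qquad
\sum_{i\le k}\ell_i\,p(\lambda_i)\le n_k .
\]
The powers $p(\lambda_i)$ stay bounded, $\sqrt V\le\sqrt\beta+\sqrt{p(\lambda_i)}$, and $L\le K$. So the layerings lie in a compact set, on which power and profile are continuous. Taking subsequential limits as $m\to\infty$ and then $\epsilon\to0$ gives (\ref{eq:region}). \hfill$\square$

\section{Two-Gain Case}\label{sec:two}

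Let $\gamma_1>\gamma_2>0$, $C_k:=C(\gamma_k)$, and $\alpha_k:=\gamma_k/(1+\gamma_k)$.

\begin{prop}\label{prop:two}
For every $\beta>0$ the following hold.

(a) If $R_2=C_2$, the largest achievable $R_1$ is $J(\alpha_2,\gamma_1)$, which is less than $C_1$.

(b) If $R_1=C_1$, the largest achievable $R_2$ is $C_1C_2/[C_1+C_2-J^+(\alpha_1,\gamma_2)]$, which is less than $C_2$.
\end{prop}

{\it Discussion:}

(1) Figure 1 of \cite{zkl} shows the performance curve of Costa's scheme touching the interference-free curve at a single point. Part (a) shows that, above the design SNR, no rateless code touching at that point can improve on Costa's curve.

(2) For all $\gamma_1$ we have $J(\alpha_2,\gamma_1)<2C_2+\log(1+1/\beta)$. So if a code achieves capacity at $\gamma_2$, every decoder, however strong, must read at least the fraction
\[
\frac{C_2}{2C_2+\log(1+1/\beta)}
\]
of the block used at $\gamma_2$. This fraction tends to one half for strong dirt. Without dirt, the fraction needed is $C_2/C_1$, which tends to zero as $\gamma_1\to\infty$.

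\begin{lem}\label{lem:rigid}
Every layering satisfies $j_\lambda(t_0)\le\log(1+p(\lambda)/t_0)$ for all $t_0>0$. If $p(\lambda)=1$ and equality holds at some $t_0$, then $j_\lambda(t)=J^+(\alpha_0,1/t)$ for all $t$, where $\alpha_0=1/(1+t_0)$.
\end{lem}

{\it Proof:} We may assume $j_\lambda(t_0)>0$. Let $l<L$ attain it, so that $D_l>0$. Merge the layers $0,\ldots,l$ and the layers $l+1,\ldots,L$, and call the result $\lambda'$. In the model (\ref{eq:gauss}) for $\lambda'$, with $U=G_1$,
\[
j_\lambda(t_0)=I(U;Y)-I(U;S)\le I(U;Y|S)\le\log\big(1+\mathrm{Var}(X|S)/t_0\big).
\]
Since $\mathrm{Var}(X|S)\le p(\lambda')\le p(\lambda)$, the bound follows.

In the case of equality with $p(\lambda)=1$, the input $X$ has unit variance and is independent of $S$. Then $X$ and $S$ span the same real plane as $G_0$ and $G_1$. As $D_l>0$, the variable $U$ is not a multiple of $S$, so it is a multiple of some $X+\alpha S$. The $l$-th term of the profile is therefore $J(\alpha,1/t)$, and equality at $t_0$ forces $\alpha=\alpha_0$.

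Finally, $p(\lambda')=p(\lambda)$ means equality in the Cauchy--Schwarz inequality within both merged groups. So all points $(D_i,u_i)$ lie on the two segments joining $(0,0)$, $(D_l,u_l)$, and $(\beta,V)$. The ratio $D/(u+t)$ is monotone along a segment, so only the levels $l$ and $L$ matter in (\ref{eq:profile}). \hfill$\square$

{\it Proof of Proposition \ref{prop:two}:} Write $p_i=p(\lambda_i)$ in (\ref{eq:region}). In case (a), Lemma \ref{lem:rigid} and concavity give
\[
1\le\tau_1\log(1+p_1\gamma_2)+\tau_2\log(1+p_2\gamma_2)\le(\tau_1+\tau_2)C_2=1 .
\]
Strict concavity forces $p_1=1$ and $j_{\lambda_1}(t_2)=C_2$. By the lemma, $R_1\le j_{\lambda_1}(t_1)=J(\alpha_2,\gamma_1)$. Costa's scheme with $\alpha_2$ in both blocks attains this value.

In case (b), the conditions for $k=1$ force $p_1=1$ and $j_{\lambda_1}(t_1)=C_1$. Then $p_2\le1$, and the lemma gives $1\le J^+(\alpha_1,\gamma_2)/C_1+\tau_2C_2$. This is the stated bound on $R_2$, and Costa's scheme with $\alpha_1$ followed by $\alpha_2$ attains it.

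Both rates are strictly below capacity because the maximizer of (\ref{eq:J}) is unique. \hfill$\square$

\section{Unrestricted Case}\label{sec:all}

\subsection{The Worst-Case Gap}

Let $b=1.593624\ldots$ be the positive root of $b=2(1-e^{-b})$, and let $\kappa:=e^b=4.92155\ldots$ Then
\[
c^\ast:=\max_{x>0}\frac{x^2}{e^x-1}=\frac{2b}{\kappa}=\frac{4(\kappa-1)}{\kappa^2}=0.647610\ldots
\]

\begin{prop}\label{prop:gap}
(a) For every $\beta>0$, the function $R(\gamma)=\log(1+c^\ast\gamma)$ is achievable on $(0,\infty)$. It is achieved by Costa's scheme, using at time $sm$ a piecewise constant approximation of
\begin{equation}\label{eq:schedule}
\alpha(s)=\min\Big\{1,\ \frac1{3/4+bs}\Big\}.
\end{equation}

(b) If $c\log(1+\gamma)$ is achievable on $\{1,\frac12,\ldots,\frac1K\}$ for some $K\ge2$, then
\begin{equation}\label{eq:cbound}
c\le\Big(c^\ast+4\sqrt{\frac{K+1}{\beta}}\Big)\Big(1+\frac3{\log K}\Big).
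\end{equation}
\end{prop}

{\it Discussion:}

(1) For $c\le1$ we have $c\log(1+\gamma)\le\log(1+c\gamma)$. Take $K=\lceil\sqrt\beta\,\rceil$ in (\ref{eq:cbound}). Whether measured as a fraction of capacity or as a fraction of SNR, the best constant on $(0,\infty)$ then lies between $c^\ast$ and $c^\ast+O(1/\log\beta)$ as $\beta\to\infty$. The worst-case SNR gap is thus exactly $10\log_{10}(1/c^\ast)\approx1.89$ dB. The converse uses a wide range of low SNRs, and we give no closed form for the best constant at a fixed finite $\beta$.

(2) For large $s$, the decoder that is due to finish has SNR about $1/(c^\ast s)$, while (\ref{eq:schedule}) is matched to SNR about $1/(bs)$. The encoder therefore precodes for a decoder about $3.9$ dB weaker than the one about to finish.

\subsection{Proof of the Upper Bound}

\begin{lem}\label{lem:weighted}
For every layering of power $p$ and every $x>0$,
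\[
\int_x^\infty j_\lambda(t)\,\frac{dt}t\le\frac px\Big(c^\ast+\sqrt{\frac p\beta}+3\sqrt{\frac x\beta}\Big).
\]
\end{lem}

{\it Proof:} Apply Lemma \ref{lem:envelope} to the pairs $(D_l,u_l)$ with $D_l>0$. The resulting layering has the same profile. It arises by merging layers, so its power is at most $p$. Rewriting (\ref{eq:area}) then gives
\begin{equation}\label{eq:sumrule}
p\ge(\sqrt V-\sqrt\beta)^2+\int_0^\infty\big(e^{j_\lambda(t)/2}-1\big)\sqrt{\frac\beta{V+t}}\,dt .
\end{equation}

Each term in (\ref{eq:profile}) is convex and nonincreasing in $t$, because $u_l\le V$. Also $j_\lambda(t)\to0$ as $t\to\infty$. Hence $j_\lambda(t)=\int(\theta-t)^+\mu(d\theta)$ for some nonnegative measure $\mu$. Using $e^y-1\ge y$ in (\ref{eq:sumrule}), we get
\begin{equation}\label{eq:mixture}
\int\frac{\theta^2}4\sqrt{\frac\beta{V+\theta}}\ \mu(d\theta)\le p .
\end{equation}

For $\theta=rx$ with $r\ge1$,
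\[
\int_x^\infty(\theta-t)^+\frac{dt}t=\frac{\theta^2}{4x}\,\psi(r),\qquad
\psi(r):=\frac{4(r\log r-r+1)}{r^2}.
\]
The derivative of $\psi$ has the sign of $2(1-1/r)-\log r$, so $\psi(r)\le\psi(\kappa)=c^\ast$. Moreover, $\sqrt r\,\psi(r)\le4(\log r)/\sqrt r\le8/e<3$. Since
\[
\sqrt{(V+\theta)/\beta}\le1+\sqrt{p/\beta}+\sqrt{rx/\beta},
\]
the claim follows from (\ref{eq:mixture}). \hfill$\square$

{\it Proof of Proposition \ref{prop:gap}(b):} Let $\varphi(y):=1/\log(1+1/y)$ and $\varphi(0):=0$. The elementary bounds $1/(y+1)\le\log(1+1/y)\le1/\sqrt{y(y+1)}$ give
\begin{equation}\label{eq:phi}
\varphi(y)\le y+1,\qquad\varphi'(y)\ge1 .
\end{equation}
Apply Proposition \ref{prop:region} with $t_k=k$ and $1/R_k=\varphi(k)/c$, and write $p_i=p(\lambda_i)$. Then $\tau_i\ge1/c$ and $\sum_{i\le k}\tau_ip_i\le(k+1)/c$. In particular $p_i\le K+1$.

Profiles are nonincreasing, so $\sum_{i\le k}\tau_ij_{\lambda_i}(t)\ge1$ for $t\in[k-1,k]$ and $2\le k\le K$. Integrate against $dt/t$ over $[1,K]$. Block $i$ contributes only for $t\ge x_i:=\max\{1,i-1\}$, so Lemma \ref{lem:weighted} gives
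\[
\log K\le\Big(c^\ast+4\sqrt{\frac{K+1}\beta}\Big)\sum_{i=1}^K\frac{\tau_ip_i}{x_i}.
\]
The weights $1/x_i$ are nonincreasing. Summation by parts therefore bounds the last sum by
\[
\frac1c\Big(2+\sum_{i=2}^K\frac1{i-1}\Big)\le\frac{3+\log K}c ,
\]
which proves (\ref{eq:cbound}). \hfill$\square$

\subsection{Proof of the Lower Bound}

Put $z(s):=(bs-1/4)^+$, so that $\alpha(s)=1/(1+z(s))$. Since $(1-\alpha)^2+\alpha^2t\ge t/(1+t)$, we have
\[
e^{J(\alpha,1/t)}=\frac{(1+t)+\beta}{t+\beta[(1-\alpha)^2+\alpha^2t]}
\ge\frac1{(1-\alpha)^2+\alpha^2t}=\frac{(1+z)^2}{z^2+t}.
\]
Let $s_t:=1/\log(1+c^\ast/t)$ be the target decoding time per nat. It suffices to prove
\begin{equation}\label{eq:target}
\mathcal I(t):=\int_0^{s_t}\Big[\log\frac{(1+z(s))^2}{z(s)^2+t}\Big]^+ds\ \ge\ 1\qquad\text{for all }t>0.
\end{equation}

To see this, enumerate the positive rational SNRs and take the first $n$. Approximate their integrals by Riemann sums on a common partition, and stretch time by $1+1/n$. For all large $m$, Lemma \ref{lem:code} gives a code with error probability at most $1/n$ at each of these SNRs after $(1+2/n)ms_t$ symbols. Let $n$ grow slowly with $m$. A decoder at an irrational SNR adds noise to reach a nearby rational one, which suffices because $s_t$ is continuous.

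{\it (1) Low SNR, $t\ge1$.} Put $\omega:=1/(1+t)\le1/2$ and $g(r):=4(r-1)/r^2$. The substitution $r=2\omega(1+z)$ gives
\[
2b\,\mathcal I(t)=\int_1^{r_t}\phi(r)\,dr,\qquad
\phi:=-\frac{\log(1-\omega g)}{\omega},\qquad
r_t:=\omega\Big(\frac32+2bs_t\Big).
\]
By (\ref{eq:phi}), $s_t-t/c^\ast$ is nondecreasing, and at $t=1$ it exceeds $0.458$. Since $2b/c^\ast=\kappa$, this gives $r_t\ge\kappa-1.97\,\omega$.

With $y:=1-1/\kappa=b/2$, direct integration over $[1,\kappa]$ yields
\begin{align*}
\int g&=4(b-y)=2b, &\frac12\int g^2&=\frac83\,y^3>1.34,\\
\frac13\int g^3&=\frac{64}3\Big(\frac{y^4}4-\frac{y^5}5\Big)>0.77,
&\frac14\int g^4&=64\Big(\frac{y^5}5-\frac{y^6}3+\frac{y^7}7\Big)>0.51 .
\end{align*}
Expanding the logarithm, we obtain
\[
\int_1^\kappa\phi\ge2b+1.34\,\omega+0.77\,\omega^2+0.51\,\omega^3 .
\]

On $[\kappa-1.97\,\omega,\kappa]$ we have $g\le0.76$ and $|g'|\le0.13$. As $g(\kappa)=c^\ast$, the mean of $g$ on this interval is at most $0.648+0.13\,\omega$. Also $-\log(1-x)\le x+0.68\,x^2$ for $0\le x\le0.38$, so $\phi\le g+0.4\,\omega$ there. The integral of $\phi$ over this interval is thus at most $1.28\,\omega+1.05\,\omega^2$. Consequently
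\[
2b\,\mathcal I(t)\ge2b+\omega\,(0.06-0.28\,\omega+0.51\,\omega^2)>2b,
\]
because the quadratic has negative discriminant.

{\it (2) High SNR, $t\le1$.} Drop the positive part in (\ref{eq:target}) and integrate. This gives $\mathcal I(t)\ge1+s_t\Psi(z(s_t),t)$, where
\[
\Psi(\zeta,t):=\frac{-\frac14\log t+2(1+\zeta)\log(1+\zeta)-\zeta\log(\zeta^2+t)-2\sqrt t\,\arctan(\zeta/\sqrt t)}{\zeta+1/4}-\log\Big(1+\frac{c^\ast}t\Big).
\]
The fraction is the mean of $\log[(1+z(s))^2/(z(s)^2+t)]$ over $0\le s\le(\zeta+1/4)/b$.

On any rectangle, $\Psi$ attains its minimum at a corner. Indeed, for fixed $\zeta$ it is concave in $\log t$, because $\log(a+e^x)$ is convex in $x$ for $a\ge0$. For fixed $t$, the integrand is nondecreasing in $s$ until $z(s)=t$ and decreasing afterwards. Its running mean is then also nondecreasing and afterwards nonincreasing, so its minimum over an interval is at an endpoint.

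Now $\Psi(0,t)=-\log(t+c^\ast)>0$ for $t\le0.35$. The function $t\mapsto z(s_t)$ is nondecreasing and vanishes for $t\le0.001$, which settles that range. On $[0.001,1]$ its graph is covered by the eight rectangles below, as evaluation at the interval endpoints shows. The table lists the corner values to three decimals. A dash marks a corner with $\zeta=0$ and $t\le0.35$, where $\Psi>0$ is already known.
\begin{center}
\begin{tabular}{cc|cccc}
$[t_-,t_+]$&$[\zeta_-,\zeta_+]$&$\Psi(\zeta_+,t_-)$&$\Psi(\zeta_+,t_+)$&$\Psi(\zeta_-,t_-)$&$\Psi(\zeta_-,t_+)$\\ \hline
$[0.001,0.004]$&$[0,0.07]$&0.271&0.375&--&--\\
$[0.004,0.015]$&$[0,0.18]$&0.050&0.284&--&--\\
$[0.015,0.04]$&$[0,0.32]$&0.024&0.237&--&--\\
$[0.04,0.09]$&$[0,0.51]$&0.030&0.210&--&--\\
$[0.09,0.18]$&$[0,0.80]$&0.032&0.174&--&--\\
$[0.18,0.35]$&$[0,1.28]$&0.017&0.126&--&--\\
$[0.35,0.62]$&$[1,2]$&0.017&0.070&0.159&0.074\\
$[0.62,1]$&$[1.9,3]$&0.008&0.019&0.075&0.012
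\end{tabular}
\end{center}
All corner values are positive. This proves (\ref{eq:target}), and with it Proposition \ref{prop:gap}(a). \hfill$\square$

\section{Application to Rateless Broadcasting}\label{sec:bc}

Consider the $K$-user BC $Y_k=\sqrt{A_k}\,X+Z_k$, with $Z_k\sim\CN(0,1)$ and input power $\rho$. Each gain $A_k>0$ is constant and known only to decoder $k$. The schemes of \cite{zkl,zkl2} fix the users' rates in advance and accept outages. With rateless codes, each user instead obtains a rate determined by its own realized gain.

Fix power fractions $\eta_k>0$ with sum $1$, and let
\[
\Gamma_k:=\frac{\eta_k\rho A_k}{1+\rho A_k\sum_{i<k}\eta_i}.
\]

\begin{prop}\label{prop:bc}
With common randomness and no transmit CSI, one sequence of rateless codes delivers independent messages at the rates $\log(1+c^\ast\Gamma_k)$, $k=1,\ldots,K$, for every realization of the gains.
\end{prop}

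When $A_1\ge\cdots\ge A_K$, the rates $\log(1+\Gamma_k)$ form a boundary point of the capacity region with full CSI \cite{bergmans}. Each user then obtains at least $64.7\%$ of its rate at that point, and loses at most $\log(1/c^\ast)<0.44$ nat. We claim no optimality here, because in a BC the transmitter also designs the interference.

{\it Proof of Proposition \ref{prop:bc}:} Send $X=X_1+\cdots+X_K$, where $X_k$ has power $\eta_k\rho$. Encode in the order $K,\ldots,1$, with independent common randomness for each user. User $K$ has a random i.i.d.\ Gaussian codebook. Each user $k<K$ has the code of Proposition \ref{prop:gap}(a), with dirt $\sum_{i>k}X_i$. All blocks of that code have the same power, so we may omit the initial zeros in Lemma \ref{lem:code} and send independent Gaussian symbols after the last block.

By the proof of Lemma \ref{lem:code}, the conditional law of $X_k$ given its dirt is exactly i.i.d.\ $\CN(0,\eta_k\rho)$. Hence $X_k$ is independent of the messages, randomness, and signals of users $k+1,\ldots,K$. By induction, each user $k<K$ has i.i.d.\ Gaussian dirt, and for every user $k$ the sum $\sum_{i<k}X_i$ is independent i.i.d.\ Gaussian noise.

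User $k<K$ therefore sees the channel (\ref{eq:channel}) at SNR $\Gamma_k$, and Proposition \ref{prop:gap}(a) applies. User $K$ sees a channel without dirt and achieves $\log(1+\Gamma_K)$. \hfill$\square$

\begin{thebibliography}{22}

\bibitem{costa83} M. H. M. Costa, ``Writing on dirty paper,'' {\it IEEE Trans. Inform. Theory}, vol. 29, no. 3, 1983.

\bibitem{zkl} W. Zhang, S. Kotagiri, and J. N. Laneman, ``Writing on dirty paper with resizing and its application to quasi-static fading broadcast channels,'' in {\it Proc. IEEE ISIT}, 2007; arXiv:0704.2786.

\bibitem{shulman} N. Shulman, {\it Communication over an Unknown Channel via Common Broadcasting}, Ph.D. thesis, Tel Aviv University, 2003.

\bibitem{etw} U. Erez, M. D. Trott, and G. W. Wornell, ``Rateless coding for Gaussian channels,'' {\it IEEE Trans. Inform. Theory}, vol. 58, no. 2, 2012.

\bibitem{gp} S. I. Gel'fand and M. S. Pinsker, ``Coding for channel with random parameters,'' {\it Problems of Control and Information Theory}, vol. 9, no. 1, 1980.

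\bibitem{mitran} P. Mitran, N. Devroye, and V. Tarokh, ``On compound channels with side information at the transmitter,'' {\it IEEE Trans. Inform. Theory}, vol. 52, no. 4, 2006.

\bibitem{khisti} A. Khisti, U. Erez, A. Lapidoth, and G. W. Wornell, ``Carbon copying onto dirty paper,'' {\it IEEE Trans. Inform. Theory}, vol. 53, no. 5, 2007.

\bibitem{nair} C. Nair, A. El Gamal, and Y.-K. Chia, ``An achievability scheme for the compound channel with state noncausally available at the encoder,'' arXiv preprint, 2010.

\bibitem{khina} A. Khina and U. Erez, ``On the robustness of dirty paper coding,'' {\it IEEE Trans. Commun.}, vol. 58, no. 5, 2010.

\bibitem{vaze} C. S. Vaze and M. K. Varanasi, ``Dirty paper coding for fading channels with partial transmitter side information,'' arXiv:0901.2764.

\bibitem{hindy} A. Hindy and A. Nosratinia, ``Ergodic fading MIMO dirty paper and broadcast channels: Capacity bounds and lattice strategies,'' arXiv:1706.06693.

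\bibitem{esz} U. Erez, S. Shamai (Shitz), and R. Zamir, ``Capacity and lattice strategies for canceling known interference,'' {\it IEEE Trans. Inform. Theory}, vol. 51, no. 11, 2005.

\bibitem{costa85} M. H. M. Costa, ``A new entropy power inequality,'' {\it IEEE Trans. Inform. Theory}, vol. 31, no. 6, 1985.

\bibitem{gsv} D. Guo, S. Shamai (Shitz), and S. Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' {\it IEEE Trans. Inform. Theory}, vol. 51, no. 4, 2005.

\bibitem{eks} M. Erbar, K. Kuwada, and K.-T. Sturm, ``On the equivalence of the entropic curvature-dimension condition and Bochner's inequality on metric measure spaces,'' {\it Invent. Math.}, vol. 201, 2015; arXiv:1303.4382.

\bibitem{lieg} C. T. Li and A. El Gamal, ``Strong functional representation lemma and applications to coding theorems,'' {\it IEEE Trans. Inform. Theory}, vol. 64, no. 11, 2018.

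\bibitem{lia} C. T. Li and V. Anantharam, ``A unified framework for one-shot achievability via the Poisson matching lemma,'' {\it IEEE Trans. Inform. Theory}, vol. 67, no. 5, 2021.

\bibitem{equitz} W. H. R. Equitz and T. M. Cover, ``Successive refinement of information,'' {\it IEEE Trans. Inform. Theory}, vol. 37, no. 2, 1991.

\bibitem{steinberg} Y. Steinberg, ``Coding for the degraded broadcast channel with random parameters, with causal and noncausal side information,'' {\it IEEE Trans. Inform. Theory}, vol. 51, no. 8, 2005.

\bibitem{pw} Y. Polyanskiy and Y. Wu, ``Wasserstein continuity of entropy and outer bounds for interference channels,'' {\it IEEE Trans. Inform. Theory}, vol. 62, no. 7, 2016.

\bibitem{zkl2} W. Zhang, S. Kotagiri, and J. N. Laneman, ``Outage-efficient downlink transmission without transmit channel state information,'' arXiv:0711.1573.

\bibitem{bergmans} P. P. Bergmans, ``A simple converse for broadcast channels with additive white Gaussian noise,'' {\it IEEE Trans. Inform. Theory}, vol. 20, no. 2, 1974.

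\end{thebibliography}

\end{document}
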